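# Depth Limits of Predictive Set Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Deep Sets encode a dataset by running $M$ steps of gradient descent in a meta-learned RKHS. We determine how accurately this descent can predict when its kernel is the best possible one. We consider squared loss, $n$ uniform inputs in $[0,1]^p$, a Matérn-$\nu$ Gaussian process prior, and a kernel shared by all steps and all datasets. Put $\alpha=2\nu/p$. For noiseless labels and fixed $M$, the optimal risk over all kernels and all stable step-size and momentum schedules has order $n^{-\alpha M/(\alpha+M)}$, whereas the Bayes risk has order $n^{-\alpha}$. We also give the exact rate with label noise. We then let the depth grow, for plain descent that returns zero when its step-size condition fails. Every kernel needs $\Omega((\log n)^{1+\alpha/2})$ steps to reach the noiseless Bayes rate, and a kernel with deliberately noisy features reaches it in $O((\log n)^{5+\alpha})$ steps. These results concern the descent itself, without learned nonlinear corrections or a decoder.

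## 1 INTRODUCTION

Hämäläinen et al. (2026) propose Predictive Deep Sets (PDS), which represent a labeled dataset by an early-stopped kernel fit and learn the kernel across tasks. They prove that a suitable decoder can recover any continuous prediction map from this representation. Their motivation goes further: the representation should already be a good predictor, so that the decoder has little left to correct. They leave the analysis of this inductive bias open. Their ablations show gains from learning the kernel and diminishing gains from adding steps.

We ask how good the representation can become. Classical analyses of early stopping fix the kernel, and their lower bounds do not survive once it is learned. A learned kernel can depend on the prior and the sample size, remove the ill-conditioning of the population problem, and contain features unrelated to the target.

We find an obstruction that applies to every kernel. An encoder that resolves fine detail must be sensitive to local fluctuations in the number of inputs, and a few steps cannot cancel these fluctuations. For Matérn priors and uniform inputs, our contributions are:

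- We find the optimal risk at every fixed depth, up to constants, over all shared kernels and stable schedules. Without noise, its exponent $r$ satisfies $1/r=1/\alpha+1/M$.
- We show that the depth at which safeguarded descent reaches the noiseless Bayes rate is polylogarithmic, and strictly more than logarithmic.
- We show that sharing the kernel across steps is costly. Matching the noiseless exponent of $M$ steps with separate kernels takes exponentially many steps in $M$.

## 2 BACKGROUND

### 2.1 Tasks

Let $f$ be a centered Gaussian process on $\mathcal X=[0,1]^p$ with a fixed Matérn covariance of smoothness $\nu>0$, and let $\alpha=2\nu/p$. A task consists of independent uniform inputs $X=(x_1,\dots,x_n)$ and labels $y_i=f(x_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussians, and $0\le\sigma\le1$. The risk of an encoder with output $h$ is
$$R=\mathbb E\|h-f\|^2,$$
where $\|\cdot\|$ is the $L^2(\mathcal X)$ norm. For operators, $\|\cdot\|$ is the operator norm.

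Constants $c,C>0$ depend on the prior, and also on $M$ when $M$ is fixed. They never depend on the encoder's kernel or on $\sigma$. All statements hold for sufficiently large $n$.

### 2.2 Predictive Set Representations

A *kernel* is a bounded, measurable, positive semidefinite function $k$ with a separable RKHS $\mathcal H_k$. It may depend on the prior and on $n,M,\sigma$, but not on the observed dataset. We absorb the step size into $k$.

Give $\mathbb R^n$ the inner product $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$, with norm $|\cdot|_n$. Let $V:\mathcal H_k\to\mathbb R^n$ be evaluation at $X$, and put
$$A=VV^*=K(X,X)/n,\qquad S=V^*V.$$
Descent on the squared loss is $h^{(m+1)}=h^{(m)}-V^*(Vh^{(m)}-y)$, with $h^{(0)}=0$. After $M$ steps it returns
$$h=V^*q(A)\,y,\tag{1}$$
where $q(\lambda)=(1-(1-\lambda)^M)/\lambda$. The step-size condition of Hämäläinen et al. reads $\|A\|<1$.

## 3 DEPTH LIMITS

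Section 3.1 treats fixed depth and Section 3.2 treats growing depth. Section 3.3 isolates the role of the shared kernel.

### 3.1 Fixed depth

Step-size schedules, momentum and Chebyshev acceleration change only the polynomial in Eqn. 1. We allow all of them.

**Definition 1 (Stable encoders).** *A depth-$M$ encoder is a pair $(k,q)$ with $\deg q\le M-1$, acting by Eqn. 1. It is stable if $|1-\lambda q(\lambda)|\le1$ on $[0,2]$ and $\mathbb P(\|A\|\le2)\ge1/2$.*

The endpoint $2$ is only a normalization, since the kernel can be rescaled.

**Theorem 2 (Fixed depth).** *For every fixed $M\ge1$, the infimum over stable depth-$M$ encoders satisfies*
$$\inf R\ \asymp\ n^{-\frac{\alpha M}{\alpha+M}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{\alpha}{1+\alpha}}.\tag{2}$$
*Plain gradient descent with a finite-rank kernel attains this rate.*

See Appendices A.1–A.3 and A.5 for the proof. The lower bound splits the constant function into $d$ bumps and asks what happens when the support of one bump contains no data. An accurate encoder must represent each bump well, which forces its fit of the constant to change when that support is emptied. But the fit is a polynomial of degree $M$ in the sample. Such a change can exceed its typical fluctuation by a factor of order at most $(n/d)^{M/2}$. The outcome is $R\,(d^\alpha+(n/d)^M)\ge c$.

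**Corollary 3 (Depth against noise).** *Let $\sigma^2=n^{-\beta}$ with $0\le\beta<\alpha$. Stable encoders of fixed depth $M$ can attain the Bayes rate if and only if*
$$M\ge\frac{\alpha(1+\beta)}{\alpha-\beta}.$$

Indeed, the second term of Eqn. 2 also bounds the Bayes risk from below (Appendix A.1), and it dominates exactly under this inequality. One step therefore suffices at constant noise, and the required depth diverges as $\beta\uparrow\alpha$.

**Remark (Size of the decoder's correction).** The mean squared distance from $h$ to the posterior mean equals $R$ minus the Bayes risk. For $\sigma=0$ and fixed $M$, it is thus polynomially larger than the Bayes risk for every stable encoder.

### 3.2 Growing depth

At large depth, rare violations of the step-size condition can dominate the expected error. We remove this effect with a safeguard.

**Definition 4 (Guarded descent).** *Guarded descent returns the $M$th gradient descent iterate if $\|A\|\le1$, and zero otherwise.*

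**Theorem 5 (Growing depth).** *Let $\sigma=0$, and let $R$ be the risk of guarded descent.*

*(a) For every kernel and every $M\ge1$,*
$$R\ \ge\ c\,n^{-\alpha}\max\Big\{1,\ (\log n)^\alpha\min\Big(1,\frac{\log^2n}{M^2}\Big)\Big\}.$$
*In particular, $R=O(n^{-\alpha})$ requires $M=\Omega((\log n)^{1+\alpha/2})$.*

*(b) For $M=\lceil C\log n\rceil$, some kernel gives $R\le C'(\log n/n)^\alpha$. Hence (a) is tight at this depth.*

*(c) For $M=\lceil C(\log n)^{5+\alpha}\rceil$, some kernel gives $R\le C'n^{-\alpha}$, which is the Bayes rate.*

See Appendices A.4–A.6 for the proof. Part (a) applies the same argument to regions of volume about $\log n/n$, which are empty with non-negligible probability. In part (c), we add a frozen random pattern to each feature. The patterns barely affect predictions. During fitting they act as a smoothness penalty, which keeps the problem well conditioned inside gaps in the data.

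### 3.3 One kernel per step

**Proposition 6 (Separate kernels).** *Let $\sigma=0$ and fix $M$. If each step may use its own kernel on the same dataset, descent can achieve*
$$R\le C\,n^{-\alpha\left(1-(\alpha/(1+\alpha))^M\right)},$$
*with all $M$ normalized Gram matrices of norm at most $2$ with probability tending to one.*

See Appendix A.5 for the proof, which adapts a known multilevel argument. By Theorem 2, a stable encoder with a shared kernel needs at least $\alpha((1+1/\alpha)^M-1)$ steps to match this exponent.

For example, the Gaussian process benchmark of PDS uses Matérn-3/2 covariances in one dimension, so $\alpha=3$. At its depth $M=16$, the best exponent with a shared kernel is $48/19\approx2.53$. Separate kernels give about $2.97$, and a shared kernel needs 297 steps to match them.

## 4 RELATED WORK

**Kernel descent and neural processes.** PDS builds on the functional updates of Xu et al. (2020). Raskutti et al. (2014) analyze early stopping for a given kernel. Young (2026) gives condition-number lower bounds on the depth needed to approximate a prescribed Gaussian process posterior on selected contexts. Yan et al. (2026) implement preconditioned kernel iterations in transformers. Our lower bounds concern prediction risk on random contexts and hold after optimizing over the kernel.

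**Learned preconditioners.** Gatmiry et al. (2024) locate the optimal preconditioner of a looped linear transformer for finite-dimensional Gaussian inputs. Bordelon et al. (2025) derive depth scaling laws in proportional limits. For a fixed input covariance, they find that depth is unnecessary once the context is much longer than the dimension. We optimize over all feature maps, of any dimension, and in our noiseless setting every additional step improves the exponent.

**Iterated Monte Carlo approximation.** The closest upper bounds are those of Wasilkowski and Woźniakowski (2007), Lifshits and Zani (2014) and Krieg (2019). They repeatedly estimate a projection of the residual from fresh samples. The recursion in Appendix A.5, which gives the upper bound in Theorem 2 and Proposition 6, is theirs, adapted to one reused sample. To our knowledge, the lower bounds over all kernels and Theorem 5(c) are new.

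**Proof techniques.** Our change of measure uses the decomposition of Hoeffding (1948), as in the low-degree method (Kunisky et al., 2019). The Fourier argument in Appendix A.4 is standard for operator Lipschitz functions (Aleksandrov and Peller, 2016). The regularizing effect of noise in features is known from Bishop (1995) and Kobak et al. (2020).

## 5 DISCUSSION

**Summary.** For Matérn tasks without noise, learning a shared kernel reduces the depth needed for the Bayes rate to a power of $\log n$. It cannot reduce the depth to a constant, or even to $O(\log n)$ for guarded descent.

**Limitations.** We analyze the scalar descent underlying PDS. Its channel embeddings, residual corrections, dataset-dependent hyperparameters and decoder fall outside our model. The lower bounds cover deep exponentiated quadratic kernels shared across datasets, but we do not show that this family attains the upper bounds. We do not close the gap between the powers $1+\alpha/2$ and $5+\alpha$, or prove that Proposition 6 is optimal. The rates are asymptotic.

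**Impact.** The results identify a polynomial loss in accuracy that better meta-training of the kernel cannot remove. They also suggest a simple change to the architecture: let the kernel become finer from one step to the next.

## A PROOFS

### A.1 Bumps and the Bayes lower bound

Put $s=\nu+p/2$, so that $2s/p=1+\alpha$. The RKHS of the prior covariance is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm (Kanagawa et al., 2018).

**Bumps.** Let $d$ be the $p$th power of an integer. Take the usual smooth partition of unity $b_1,\dots,b_d\ge0$ on a grid of $d$ cubes, with $b_j$ supported in a set $Q_j$. Then $|Q_j|\le C/d$, each point lies in at most $C$ of the sets $Q_j$, and $\|b_j\|^2\asymp1/d$. Moreover,
$$\Big\|\sum_jt_jb_j\Big\|^2\le\frac Cd\sum_jt_j^2,\qquad\Big\|\sum_jt_jb_j\Big\|_{H^s}^2\le Cd^\alpha\sum_jt_j^2.\tag{3}$$
For integer Sobolev orders these bounds follow from scaling and bounded overlap. Interpolation gives order $s$.

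Consider any estimator $h=\sum_iW_iy_i$, where the functions $W_i$ depend on $X$. This includes all our encoders and the posterior mean. Write $h_u$ for its output on the noiseless labels $u(X)$, and put $e(u)=\mathbb E\|h_u-u\|^2$. Expanding $f$ in an orthonormal basis $(u_l)$ of the prior's RKHS gives
$$R=\sum_le(u_l)+\sigma^2\,\mathbb E\sum_i\|W_i\|^2.$$
The first sum is the squared Hilbert–Schmidt norm of the map $u\mapsto h_u-u$. Composing this map with $t\mapsto\sum_jt_jb_j$ and using Eqn. 3 yields
$$e(1)\le CR,\qquad\sum_je(b_j)\le Cd^\alpha R.\tag{4}$$

**Bayes lower bound.** Take $d$ to be a large constant multiple of $n$. Each $Q_j$ is empty with probability at least $1/2$, and then $h_{b_j}=0$. So $\sum_je(b_j)\ge c$, and $R\ge cn^{-\alpha}$.

Next, for any $d$, suppose that $d^\alpha R$ is below a small constant. By Eqn. 4 and Cauchy–Schwarz,
$$c\le\sum_j\mathbb E\langle h_{b_j},b_j\rangle=\mathbb E\sum_i\Big\langle W_i,\sum_jb_j(x_i)b_j\Big\rangle\le C\Big(\frac nd\,\mathbb E\sum_i\|W_i\|^2\Big)^{1/2}.$$
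Hence $R\ge c\min(d^{-\alpha},\sigma^2d/n)$ in all cases. Optimizing over $d$ gives $R\ge c(\sigma^2/n)^{\alpha/(1+\alpha)}$.

### A.2 The empty-region inequality

In both lower bounds we may assume that $R$ is below a small constant.

- For a stable encoder, let $\Omega=\{\|A\|\le2\}$. Markov's polynomial inequality gives $|q|\le B:=M^2$ on $[0,2]$.
- For guarded descent, let $\Omega=\{\|A\|\le1\}$. Then $|q|\le B:=M$ on $[0,1]$, and $\mathbb P(\Omega^c)\le e(1)\le CR$.

In both cases $\mathbb P(\Omega)\ge1/2$.

**The mean encoder.** Define $Tu=\mathbb E[h_u\mid\Omega]\in\mathcal H_k$. On $\Omega$ we have $\langle h_u,w\rangle_k=\langle q(A)u(X),w(X)\rangle_n$ for $w\in\mathcal H_k$. Cauchy–Schwarz and Jensen's inequality give
$$|\langle Tu,w\rangle_k|\le2B\|u\|\|w\|,\qquad\|Tu\|_k\le2B\|u\|,\qquad\|Tu-u\|^2\le2e(u).\tag{5}$$
Set
$$w_*=T1,\qquad\psi_j=Tb_j,\qquad\varepsilon_j=\psi_j-b_j.$$
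Then $\sum_j\psi_j=w_*$ and $\sum_j\varepsilon_j=w_*-1$. Eqns. 3–5 imply
$$\|w_*-1\|^2\le CR,\qquad\sum_j\|\varepsilon_j\|^2\le Cd^\alpha R,\tag{6}$$
$$\sum_j\langle\psi_j,w\rangle_k^2\le\frac{CB^2}{d}\min(\|w\|^2,\|w\|_k^2).\tag{7}$$
By Eqn. 6, some sample in $\Omega$ satisfies $|(w_*-1)(X)|_n\le1/2$. On that sample, $1/4\le|Vw_*|_n^2\le2\|w_*\|_k^2$. Thus
$$\|w_*\|_k^2\ge1/8.\tag{8}$$

**Lemma 7 (Empty regions).** *For each $J\subseteq\{1,\dots,n\}$, let $a_J(X)\in\mathbb R^n$ depend only on $(x_i)_{i\notin J}$. Write $a=a_\varnothing$ and $w(X)=V^*a(X)$. Suppose that, for every $X$ with $\|A\|\le4$,*
$$|a(X)|_n\le\Lambda,\qquad\mathbb E_J|a(X)-a_J(X)|_n^2\le\pi\Lambda^2\tag{9}$$
*whenever $J$ is a random set with $\max_i\mathbb P(i\in J)\le\pi$. Let $X^j$ consist of $n$ independent uniform points in $\mathcal X\setminus Q_j$. Then, for $C\le d\le n$,*
$$\|w_*\|_k^2\le C\sum_j\mathbb E\big|\langle w_*-w(X^j),\psi_j\rangle_k\big|+C\Lambda\sqrt{d^\alpha R}.\tag{10}$$

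*Proof.* We may assume $|Q_j|\le1/4$. Let $X'$ be an infinite sequence of uniform points, independent of $X$, and let $J_j=\{i:x_i\in Q_j\}$. Construct $X^j$ from $X$ by replacing the points indexed by $J_j$ with the first points of $X'$ outside $Q_j$. Then $X^j$ has the required law and is independent of $J_j$.

Let $E$ be the event that $X$ and $(x'_1,\dots,x'_n)$ both have $\|A\|\le2$, and that each has at most $n/2$ points in every $Q_j$. Then $\mathbb P(E)\ge1/4-2de^{-n/8}\ge1/5$. On $E$, each $X^j$ is contained in the union of these two samples. Since $S$ is a sum of positive terms, one per point, $\|A(X^j)\|\le4$.

Because $b_j$ vanishes on $X^j$, we have $\langle w(X^j),\psi_j\rangle_k=\langle a(X^j),\varepsilon_j(X^j)\rangle_n$. Summing over $j$ gives the identity
$$\begin{aligned}\|w_*\|_k^2={}&\sum_j\langle w_*-w(X^j),\psi_j\rangle_k+\sum_j\langle a(X^j)-a(X),\varepsilon_j(X^j)\rangle_n\\&+\sum_j\langle a(X),\varepsilon_j(X^j)-\varepsilon_j(X)\rangle_n+\langle a(X),(w_*-1)(X)\rangle_n.\end{aligned}$$
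Multiply by $1_E$ and take expectations. We show that each of the last three terms contributes at most $C\Lambda\sqrt{d^\alpha R}$. Throughout we use Eqn. 6 and $\mathbb E|\varepsilon_j(X^j)|_n^2\le2\|\varepsilon_j\|^2$.

For the second term, note that $a_{J_j}(X^j)=a_{J_j}(X)$. Apply Eqn. 9 to $X^j$ with its independent set $J_j$. Apply it also to $X$ with the set $J_j$ for a uniformly random index $j$. In both cases $\pi\le C/d$, so
$$\mathbb E\,1_E\sum_j|a(X^j)-a(X)|_n^2\le C\Lambda^2.$$
Cauchy–Schwarz gives the claim.

In the third term, $\varepsilon_j(X^j)-\varepsilon_j(X)$ is supported on $J_j$. Bounded overlap gives $\sum_j|1_{J_j}a(X)|_n^2\le C\Lambda^2$ on $E$, and Cauchy–Schwarz applies again. The fourth term contributes at most $C\Lambda\sqrt R$. ∎

### A.3 Lower bound in Theorem 2

**Lemma 8 (Change of measure).** *Let $F(X)$ be a sum of bounded functions, each depending on at most $M$ inputs. Let $0<|Q|=\pi\le1/2$, and let $X^Q$ be an independent uniform sample from $\mathcal X\setminus Q$. Then*
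$$\mathbb EF(X^Q)^2\le2^M(1+2n\pi)^M\,\mathbb EF(X)^2.$$

*Proof.* Choose an orthonormal basis of $L^2(\mathcal X)$ with four kinds of elements:

1. the constant $1$;
2. the function $(\pi-1_Q)/\sqrt{\pi(1-\pi)}$;
3. mean-zero functions supported in $Q$;
4. mean-zero functions supported outside $Q$.

Expand $F$ in the product basis. Each term has at most $M$ nonconstant factors. Outside $Q$, factors of the third kind vanish, and the factor of the second kind equals $t=\sqrt{\pi/(1-\pi)}$.

Group the remaining terms by their factors of the fourth kind. Under the law of $X^Q$, distinct products of such factors are orthogonal and have squared norm at most $2^M$. By Cauchy–Schwarz, the squared total coefficient of a group is at most its sum of squared coefficients, times
$$\sum_{l\le M}\binom nl t^{2l}\le(1+2n\pi)^M.$$
Sum over the groups. ∎

*Proof of the lower bound.* Let $P$ be the coordinate projection onto $J$, and define
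$$a_J=q\big((I-P)A(I-P)\big)(I-P)\mathbf 1.$$
Then $w(X)=h_1$. Induction on $m$ gives
$$A^m\mathbf 1-\big((I-P)A\big)^m(I-P)\mathbf 1=\sum_{l=0}^m\big((I-P)A\big)^{m-l}PA^l\mathbf 1.$$
For a fixed vector $v$, we have $\mathbb E_J|Pv|_n^2\le\pi|v|_n^2$. The coefficients of $q$ are bounded in terms of $M$, because $|q|\le M^2$ on $[0,2]$. Hence Eqn. 9 holds with $\Lambda\le C$.

The function
$$F_j(X)=\langle w_*-h_1,\psi_j\rangle_k=\langle w_*,\psi_j\rangle_k-\langle q(A)\mathbf 1,\psi_j(X)\rangle_n$$
is a sum of functions of at most $M$ inputs. By Eqns. 4, 6 and 7,
$$\sum_j\mathbb EF_j(X)^2\le\frac Cd\,\mathbb E\|w_*-h_1\|^2\le\frac{CR}d.$$
Lemma 8 and Cauchy–Schwarz give $\sum_j\mathbb E|F_j(X^j)|\le C\sqrt{(n/d)^MR}$. Eqns. 8 and 10 now imply
$$c\le R\big((n/d)^M+d^\alpha\big).$$
Choose $d\asymp n^{M/(\alpha+M)}$. The noise term of Eqn. 2 was obtained in Appendix A.1. ∎

### A.4 Proof of Theorem 5(a)

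By Appendix A.1, we may assume $M\le(\log n)^{1+\alpha/2}$. We may also assume $R\le(\log n/n)^\alpha$. For a small constant $\delta>0$, put
$$\tau=\min(1/2,\ \delta\log n/M).$$
Fix a smooth, compactly supported $\chi$ with $\chi(u)=u/(1-u)$ on $[0,1/2]$, and define
$$g(\lambda)=\tau^{-1}\chi\big(\tau/(\lambda+\tau)\big).$$
Then $g(\lambda)=1/\lambda$ for $\lambda\ge\tau$, and $|g(\lambda)|\le C/(\lambda+\tau)$ for $\lambda\ge0$. We apply Lemma 7 to
$$a_J=(I-P)V\,g(S_J)\,w_*,\qquad S_J=V^*(I-P)V.$$

**Sensitivity to deletion.** First, $|a|_n\le\sup_\lambda\sqrt\lambda\,|g(\lambda)|\,\|w_*\|_k\le C\tau^{-1/2}\|w_*\|_k$. Also,
$$a-a_J=Pa-(I-P)V\big(g(S_J)-g(S)\big)w_*.$$
Put $U=\tau(S+\tau)^{-1}$ and $U_J=\tau(S_J+\tau)^{-1}$. The resolvent identity gives
$$U_J-U=\tau(S_J+\tau)^{-1}V^*PV(S+\tau)^{-1}.$$
Write $\chi(u)=\int e^{itu}\hat\chi(t)\,dt$. By Duhamel's formula, $(I-P)V(g(S_J)-g(S))w_*$ equals
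$$i\int\hat\chi(t)\int_0^t\Big[(I-P)V(S_J+\tau)^{-1}e^{irU_J}\Big]V^*P\Big[V(S+\tau)^{-1}e^{i(t-r)U}w_*\Big]dr\,dt.$$
The first bracket has operator norm at most $\sup_\lambda\sqrt\lambda/(\lambda+\tau)\le\tau^{-1/2}$. The second is a vector independent of $J$, of norm at most $\tau^{-1/2}\|w_*\|_k$. If $\|A\|\le4$, then $\|V^*\|\le2$. Since $\int|t\hat\chi(t)|\,dt<\infty$, Minkowski's inequality proves Eqn. 9 with
$$\Lambda=C\|w_*\|_k/\tau.$$

**Closeness to $w_*$.** Here $w(X)=Sg(S)w_*$. The function $1-\lambda g(\lambda)$ is bounded and vanishes for $\lambda\ge\tau$. On $\Omega$ we have $0\preceq S\preceq I$, and $(1-\tau)^{-M}\le n^{2\delta}$, so
$$\|w_*-w(X)\|_k^2\le Cn^{2\delta}\langle w_*,(I-S)^Mw_*\rangle_k.$$
Split the constant label as $1=w_*+(1-w_*)$ in Eqn. 1. On $\Omega$ this gives
$$\langle w_*,(I-S)^Mw_*\rangle_k=\langle w_*,w_*-h_1\rangle_k+\langle q(A)Vw_*,(1-w_*)(X)\rangle_n.$$
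By Eqn. 5, the right side is at most $2M\|w_*-h_1\|+2M^2|(1-w_*)(X)|_n$. Its expectation over $\Omega$ is therefore at most $CM^2\sqrt R$. Outside $\Omega$ we use $\|w_*-w(X)\|_k^2\le CM^2$ and $\mathbb P(\Omega^c)\le CR$. Altogether,
$$\mathbb E\|w_*-w(X)\|_k^2\le CM^2n^{2\delta}\sqrt R.$$

**Conclusion.** Take $d\asymp n/(\delta\log n)$. The density of $X^j$ relative to $X$ is at most $(1-|Q_j|)^{-n}\le n^{C_0\delta}$, where $C_0$ does not depend on $\delta$. By Eqn. 7 and Cauchy–Schwarz, the sum in Eqn. 10 is at most
$$C\big(M^4n^{(C_0+2)\delta}\sqrt R\big)^{1/2}.$$
This tends to zero if $(C_0+2)\delta<\alpha/4$. Thus
$$\|w_*\|_k^2\le o(1)+C\|w_*\|_k\,\tau^{-1}\sqrt{d^\alpha R}.$$
Eqn. 8 gives $R\ge c\tau^2d^{-\alpha}$, as required. ∎

### A.5 Upper bounds from projection kernels

**Setting.** Partition $\mathcal X$ into $d\le n$ dyadic cubes. Let $\mathcal P_d$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$. Let $\Pi_d$ be the $L^2$ projection onto it, and let $k_d$ be the kernel of $\Pi_d$.

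For a cube $Q$, let $G_Q$ be the empirical Gram matrix of an orthonormal polynomial basis on $Q$, and put $\Delta_Q=\|G_Q-I\|$. This matrix has fixed size. Each entry averages $n$ independent variables whose magnitudes and variances are at most $Cd$. Bernstein's inequality gives
$$\mathbb E\Delta_Q^r\le C_r(d/n)^{r/2},\qquad\mathbb P(\Delta_Q>1/2)\le Ce^{-cn/d}.\tag{11}$$
Since constants are polynomials, $Q$ contains at most $(1+\Delta_Q)n/d$ inputs.

For a random field $u$, write $[u]_Q=\sup_{x\in Q}(\mathbb E_fu(x)^2)^{1/2}$, with $X$ held fixed. We use two approximation bounds:
$$[f-\Pi_df]_Q\le Cd^{-\alpha/2},\qquad\|u-\Pi_du\|^2\le Cd^{-1-\alpha}\|u\|_{H^s}^2.\tag{12}$$
The second is the Bramble–Hilbert estimate. For the first, recall that the Matérn spectral density has order $(1+|\omega|)^{-2\nu-p}$. Frequencies above $d^{1/p}$ contribute variance $O(d^{-\alpha})$. Taylor expansion on $Q$ approximates the remaining frequencies with error variance $O(d^{-\alpha})$. Finally, $\Pi_d$ preserves polynomials and is uniformly bounded in $[\cdot]_Q$.

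**The recursion.** Take noiseless labels, and use $k_{d_m}$ at step $m$, where $d_1\le\dots\le d_M\le n$. Fix a query point and let $Q^m$ be its cube in the $m$th partition. Put $\Delta_m=\Delta_{Q^m}$, $u_m=f-h^{(m)}$ and $Q^0=\mathcal X$.

On $Q^m$, the residual $u_{m-1}$ is $f-\Pi_{d_m}f$ plus a polynomial. One step multiplies the norm of the first part by at most $C(1+\Delta_m)$. It multiplies the coefficient vector of the polynomial by $I-G_{Q^m}$. By equivalence of norms on polynomials,
$$[u_m]_{Q^m}\le C(1+\Delta_m)d_m^{-\alpha/2}+C\Delta_m[u_{m-1}]_{Q^{m-1}}.$$
Unroll this inequality and apply Hölder's inequality with Eqn. 11. No independence between steps is needed. With $d_0=1$, we obtain
$$R\le C\sum_{m=0}^Md_m^{-\alpha}\prod_{j>m}\frac{d_j}{n}.\tag{13}$$

**Upper bound in Theorem 2.** Take all $d_m=d$. Label noise adds
$$\frac{\sigma^2}n\sum_Q\mathbb E\operatorname{tr}\big(q(G_Q)^2G_Q\big)\le C\sigma^2d/n$$
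to the risk. Hence $R\le C(d^{-\alpha}+(d/n)^M+\sigma^2d/n)$. Choose
$$d\asymp\min\big\{n^{M/(\alpha+M)},\ (n/\sigma^2)^{1/(1+\alpha)}\big\}.$$
This gives Eqn. 2. By Eqn. 11 and a union bound, $\|A\|\le3/2$ with probability tending to one, so the encoder is stable. ∎

**Proposition 6.** Choose $d_m\asymp n^{1-(\alpha/(1+\alpha))^m}$. Then $d_m^{1+\alpha}\asymp nd_{m-1}^\alpha$, so every term of Eqn. 13 has order $d_M^{-\alpha}$. The bound on the Gram matrices again follows from Eqn. 11. ∎

**Theorem 5(b).** Use the kernel $k_d/2$ with $n/d\asymp\log n$. For a large enough implied constant, all $\Delta_Q\le1/2$ except with probability $n^{-3-\alpha}$. On this event the guard passes, and descent converges at rate $(3/4)^M$ to the least-squares fit $\hat v\in\mathcal P_d$. Moreover,
$$\|\hat v-\Pi_df\|^2\le2|(f-\Pi_df)(X)|_n^2,$$
which has expectation $O(d^{-\alpha})$. Outside this event, guarded descent still satisfies $\|h\|^2\le M|y|_n^2$, so the contribution to the risk is negligible. ∎

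### A.6 Proof of Theorem 5(c)

**The kernel.** Index dyadic partitions by their level $l$. Put $d_l=2^{pl}$ and $m_l=n/d_l$, and write $\Pi_{(l)}=\Pi_{d_l}$ and $\Pi_{(-1)}=0$. Let $L$ be the largest level with $N=\dim\mathcal P_{d_L}\le n/10$, so that $m_L\asymp1$. Let $l_0$ be the largest level with $m_{l_0}\ge C_1\log n$, for a large constant $C_1$.

Identify $\mathcal P_{d_L}$ with $\mathbb R^N$ through an orthonormal basis, and let $\varphi_0(x)$ be the vector of basis functions. Define
$$\Gamma=\sum_{l\le L}\gamma_l\,(\Pi_{(l)}-\Pi_{(l-1)}),\qquad\gamma_l=(d_l/d_L)^{1+\alpha/2},$$
$$\varphi(x)=\varphi_0(x)+\Gamma z(x),\qquad k(x,x')=\theta\,\varphi(x)^\top\varphi(x'),\qquad\theta=c_1/\log n.$$
For now, let $z(x)$ be independent standard Gaussian vectors at the $n$ inputs and at the query. We replace $z$ by a fixed function at the end.

The feature matrix is $\Phi=\Phi_0+G\Gamma$, where $G$ is an $n\times N$ standard Gaussian matrix. Put $H=\Phi^\top\Phi/n$. Descent returns $(v^{(M)})^\top\varphi$, where $v^{(0)}=0$ and
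$$v^{(m+1)}=v^{(m)}-\theta\big(Hv^{(m)}-\Phi^\top y/n\big).$$

**Conditioning.** Call a cube *bad* if $\Delta_Q>1/2$. Let $E$ be the event that:

- no cube at level $l_0$ is bad;
- $\|G\|\le3\sqrt n$;
- after projection onto $\operatorname{range}(\Phi_0)^\perp$, the least singular value of $G$ is at least $\sqrt n/4$.

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$ (Vershynin, 2010). Together with Eqn. 11, this gives $\mathbb P(E^c)\le n^{-3-\alpha}$.

On $E$, we have $|\Phi v|_n\ge\|\Gamma v\|/4$ and $|G\Gamma v|_n\le3\|\Gamma v\|$. Therefore
$$v^\top Hv\asymp|\Phi_0v|_n^2+\|\Gamma v\|^2.\tag{14}$$
A level-$l$ cube $Q$ that is not bad contains at most $2m_l$ inputs. Also $\sup_Qv^2\le Cd_L\int_Qv^2$ for $v\in\mathcal P_{d_L}$. For such a cube,
$$\frac1n\sum_{x_i\in Q}v(x_i)^2\le Cm_l\int_Qv^2.\tag{15}$$
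Taking $l=l_0$ shows that $\|H\|\le C\log n$ on $E$. So the guard passes on $E$ if $c_1$ is small.

Let $\beta_l$ be the number of bad cubes at level $l$. Suppose that $\Pi_{(l)}v$ vanishes on all of them, which imposes at most $C\beta_l$ linear conditions. The remainder $v'=v-\Pi_{(l)}v$ satisfies $\|v'\|^2\le Cm_l^{2+\alpha}\|\Gamma v\|^2$. On the other cubes we use $G_Q\succeq I/2$, and Eqn. 15 for $v'$. This gives
$$\|\Pi_{(l)}v\|^2\le4|\Phi_0v|_n^2+Cm_l\|v'\|^2.$$
By Eqn. 14, $\|v\|^2\le Cm_l^{3+\alpha}\,v^\top Hv$. Thus $H$ has at most $C\beta_l$ eigenvalues below $cm_l^{-3-\alpha}$.

Since $\beta_{l_0}=0$ on $E$, and $\mathbb E\beta_l\le Cne^{-cm_l}$, we obtain
$$\lambda_{\min}(H)\ge c(\log n)^{-3-\alpha}\ \text{ on }E,\tag{16}$$
$$\mathbb E\,1_E\|H^{-1}\|_{\rm HS}^2\le Cn+Cn\sum_{l_0<l\le L}m_l^{6+2\alpha}e^{-cm_l}\le Cn.\tag{17}$$

**Error of the limit.** On $E$, let $\hat v=H^{-1}\Phi^\top y/n$. Put $v_0=\Pi_{(L)}f$ and $\rho=f-v_0$. The vector
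$$\zeta=y-\Phi v_0=\rho(X)-G\Gamma v_0$$
satisfies $\hat v-v_0=H^{-1}\Phi^\top\zeta/n$. With $\Sigma=\mathbb E_f\zeta\zeta^\top$,
$$\mathbb E_f\|\hat v-v_0\|^2=\frac1{n^2}\operatorname{tr}(\Phi H^{-2}\Phi^\top\Sigma)\le\frac1n\|H^{-1}\|_{\rm HS}\|\Sigma\|_{\rm HS}.\tag{18}$$
We bound the covariances of the two parts of $\zeta$.

By Eqn. 12, $\rho$ has pointwise variance $O(n^{-\alpha})$, and its covariance operator has norm $O(n^{-1-\alpha})$. That operator therefore has squared Hilbert–Schmidt norm $O(n^{-1-2\alpha})$. Summing over diagonal and off-diagonal entries, the covariance matrix of $\rho(X)$ has expected squared Hilbert–Schmidt norm $O(n^{1-2\alpha})$.

Again by Eqn. 12, the covariance of $\Gamma v_0$ has operator norm at most
$$C\Big(\sum_{l\le L}\gamma_ld_l^{-(1+\alpha)/2}\Big)^2\le Cn^{-1-\alpha}.$$
Hence $\mathbb E\|\Gamma v_0\|^2\le Cn^{-\alpha}$. On $E$, the covariance of $G\Gamma v_0$ has Hilbert–Schmidt norm at most $\sqrt n\cdot9n\cdot Cn^{-1-\alpha}$.

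It follows that $\mathbb E\,1_E\|\Sigma\|_{\rm HS}^2\le Cn^{1-2\alpha}$. Eqns. 17 and 18 then give
$$\mathbb E\,1_E\|\hat v-v_0\|^2\le Cn^{-\alpha}.$$

**Error of the iterate.** Averaged over the query and its vector $z$, the squared error of $v^\top\varphi$ is
$$\|v-f\|^2+\|\Gamma v\|^2\le C\big(\|v-v_0\|^2+\|\rho\|^2+\|\Gamma v_0\|^2\big).$$
On $E$, we have $v^{(M)}-\hat v=-(I-\theta H)^M\hat v$ and $\|\hat v\|^2\le|y|_n^2/\lambda_{\min}(H)$. By Eqn. 16, taking $M=\lceil C(\log n)^{5+\alpha}\rceil$ makes $\mathbb E\,1_E\|v^{(M)}-\hat v\|^2\le n^{-\alpha}$.

Outside $E$, either the guard returns zero or $\|v^{(M)}\|^2\le\theta M|y|_n^2$. Since $E$ is independent of $f$, this case contributes $O(Mn^{-3-\alpha})$. The total risk is $O(n^{-\alpha})$.

**Fixing the features.** Let $z$ be constant on the cells of a very fine grid, with independent Gaussian values on different cells. The analysis above applies unless two of the $n+1$ points share a cell. For fixed $n$, the probability of this tends to zero with the mesh. The conditional expected squared error on that event stays bounded, because $h(x)^2\le\theta M|y|_n^2\|\varphi(x)\|^2$.

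For a fine enough grid, the risk averaged over $z$ is therefore $O(n^{-\alpha})$. Some realization of $z$ attains this bound, and it defines a deterministic, bounded kernel of finite rank. ∎
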